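# The Number of Spatial Lags Needed as Instruments in Undirected Social Interaction Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage least squares (2SLS) estimators of the endogenous network effect $\lambda$ use spatial lags of the regressors as instruments. I determine how many lags are needed in the worst case. The network is undirected and row-normalized, degrees within a group differ by a factor of at most $\Delta$, errors are i.i.d., and $0<|\lambda|<1$. With $j$ excluded lags, the worst-case efficiency relative to the optimal instrument is exactly $\tanh^2[(j\eta-\frac12\log\Delta)_+]$, where $\eta=\operatorname{arccosh}(1/|\lambda|)$. When $\Delta>e^{2j\eta}$, I construct a connected, unweighted network and a covariate for which the model is identified and the lags are linearly independent, yet the first $j$ excluded lags have a zero first stage. Random assignment of the covariate does not remove the problem: the population first stage can still vanish with a degree ratio of order $j^{12}e^{2j\eta}$. In both cases, for fixed $\lambda$ and large $\Delta$, the number of lags that guarantees relevance is $(1+o(1))\log\Delta/(2\eta)$. Weighting observations by degree makes one excluded lag sufficient for relevance.

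## 1 Introduction

This paper studies the number of spatial lags needed to estimate a social interaction model with endogenous, contextual and group fixed effects. Manski (1993) shows that such effects cannot be separated in the linear-in-means model. Bramoullé, Djebbari and Fortin (2009) show that a network can separate them when low powers of the interaction matrix $W$ are linearly independent. Following them and Kelejian and Prucha (1998), applied work instruments peers' outcomes with one or two excluded lags of the covariates, such as the characteristics of friends of friends.

The optimal instrument involves all powers of $W$. Tchuente (2019) therefore uses the infinite sequence of lags and regularizes the first stage. For symmetric $W$ with $\varrho_w$ distinct eigenvalues, he also observes that powers beyond $\varrho_w-1$ are redundant. But $\varrho_w$ can be as large as the sample. How far can this instrument set be shortened, and how much can the additional lags contribute?

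I answer both questions for undirected networks with i.i.d. errors and $0<|\lambda|<1$. The answer depends on the ratio $\Delta$ of the largest to the smallest degree in a group. For row-normalized networks, $j$ excluded lags retain at least the fraction

$$
E_j(\lambda,\Delta)=\tanh^2\Big[\big(j\eta-\tfrac12\log\Delta\big)_+\Big],\qquad \eta=\operatorname{arccosh}(1/|\lambda|),
\tag{1}
$$

of the information in the optimal instrument. For symmetric $W$ of norm at most one, the same bound holds with $\Delta=1$. In that case one excluded lag retains the fraction $1-\lambda^2$, however weak identification may be.

The main results are two constructions. The first shows that (1) cannot be improved for any $j$, $\lambda$ or $\Delta$, even among connected, unweighted networks with one covariate. When $\Delta>e^{2j\eta}$, the first $j$ excluded lags can be exactly irrelevant although the next one is relevant. In samples made of copies of such a group, regularized 2SLS on these $j$ lags is inconsistent for every nonrandom choice of the tuning parameter.

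The second construction obtains a zero population first stage when the covariate is i.i.d. and independent of the network, as in a randomized experiment. The degree ratio it requires is larger only by a factor polynomial in $j$. Randomization therefore leaves the leading term of the required number of lags unchanged.

The literature has mostly treated the number of lags asymptotically. Lee (2003) derives the best 2SLS estimator, and Kelejian, Prucha and Yuzefovich (2004) approximate its instrument by a series of growing length. Liu and Lee (2010, 2013) study the bias and the selection of many network instruments. Martellosio (2022) characterizes failures of identification from the mean. Hayes and Levin (2024), Wang and Jadbabaie (2025) and Canen and Chadha (2026) show how dense or very sparse networks make lags nearly collinear or degenerate. The failure studied here has a different cause. Degrees stay bounded as the sample grows, the instruments have full rank and the model is identified, but the contributions of different individuals to the first stage cancel. Domínguez and Lobato (2004) make the general point that finitely many instruments can lose identification. I am not aware of an earlier threshold of this kind for spatial lags.

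Several ideas come from numerical linear algebra. The lower bound (1) combines the classical Chebyshev estimate for Krylov subspaces (see Saad and Schultz, 1986) with Wielandt's inequality (Horn and Johnson, 2013, Section 7.4). Greenbaum, Pták and Strakoš (1996) show that Krylov approximations can stagnate for general matrices, and Matalon and Spillane (2025) study the effect of changing the inner product. In those papers the matrix can be chosen freely. Here it must come from a graph, the regressors and fixed effects must be partialled out, and under random assignment the covariate cannot be chosen at all. I also use Chebyshev expansions to bound entries of matrix functions, in the manner of Demko, Moss and Smith (1984) and Carne (1985).

Section 2 sets out the model. Section 3 gives the bound and the constructions. Section 4 turns them into a rule for the number of lags, and Section 5 gives an example that can be checked by hand. Concluding remarks are in Section 6, and proofs are in the appendices.

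## 2 The Model

There are $n$ individuals in $\bar r$ groups, and

$$
Y=\lambda WY+X\beta+\iota\gamma+\varepsilon .
\tag{2}
$$

The matrix $W$ is block diagonal, with one block for each group. The matrix $X$ contains own and contextual regressors, $\iota$ contains the group dummies, and $\gamma$ is the vector of group effects. I write $S=I-\lambda W$ and let $J$ take deviations from group means. Except under random assignment (Section 3.2), $W$ and $X$ are nonrandom. This is the model of Tchuente (2019) without spatial correlation in the errors.

**Assumption 1.** The errors are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$, and are independent of $W$ and $X$.

**Assumption 2.** $0<|\lambda|<1$, and one of the following holds.

(a) $W_{ik}=A_{ik}/d_i$, where $A$ is symmetric and nonnegative and $d_i=\sum_kA_{ik}>0$. The *degree ratio* $\Delta$ is the largest value of $d_i/d_k$ over pairs in the same group.

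(b) $W$ is symmetric with spectral norm at most one. In this case $\Delta=1$.

Case (a) is the local average model. Case (b) includes the local aggregate model after rescaling. In case (a), let $D$ be the diagonal matrix of degrees, each divided by the smallest degree in its group. In case (b), let $D=I$. In both cases $DW$ is symmetric, $I\le D\le\Delta I$, and the eigenvalues of $W$ lie in $[-1,1]$. A network is *unweighted* if $A$ has entries in $\{0,1\}$ and a zero diagonal.

The instrument space with $j$ excluded lags is

$$
\mathcal K_j=\operatorname{col}[X,\iota,WX,W\iota,\dots,W^jX,W^j\iota].
$$

It includes the centrality instruments of Liu and Lee (2010). Let $\Pi_j$ be the orthogonal projection on $\mathcal K_j$. The optimal instrument for $WY$ is $z=WS^{-1}(X\beta+\iota\gamma)$. Define

$$
\mathcal I_j=\|(\Pi_j-\Pi_0)z\|^2,\qquad \mathcal I_\infty=\|(I-\Pi_0)z\|^2 .
$$

The usual first-order variance of the 2SLS estimator of $\lambda$ is $\sigma^2/\mathcal I_j$ with $j$ excluded lags, and $\sigma^2/\mathcal I_\infty$ with the optimal instrument. The latter is the efficiency bound in Tchuente (2019). I call $\mathcal I_j/\mathcal I_\infty$ the *efficiency* of $j$ lags.

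Since $(I-\tilde\lambda W)E(Y)=X\beta+\iota\gamma+(\lambda-\tilde\lambda)z$, the mean of $Y$ identifies $\lambda$ exactly when $\mathcal I_\infty>0$. I then call the design *identified*. The first $j$ excluded lags are *irrelevant* if $\mathcal I_j=0$. In that case their moment conditions are compatible with every value of $\lambda$.

All the constructions use the *one-covariate model*. It has a row-normalized $W$ as in Assumption 2(a), $X=[x,Wx]$, and

$$
\kappa=\lambda\beta_1+\beta_2\neq0 .
$$

Here $W\iota=\iota$, so the first $j$ excluded lags are $W^2x,\dots,W^{j+1}x$.

## 3 Identification and Estimation with Finitely Many Lags

This section first finds the worst-case efficiency for nonrandom covariates. It then considers random assignment and the consequences for regularized estimators. Assumptions 1 and 2 are maintained throughout.

### 3.1 Efficiency and Network Structure

**Proposition 1.** *In every identified design, $\mathcal I_j/\mathcal I_\infty\ge E_j(\lambda,\Delta)$ for all $j\ge1$.*

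The bound holds at every sample size and does not involve the conditioning of the instruments. For symmetric $W$ it gives $\mathcal I_1\ge(1-\lambda^2)\mathcal I_\infty$. At $\lambda=0.1$, for example, all further lags together reduce the first-order variance by at most one percent. This applies to regular networks and to complete groups of any sizes.

For unequal degrees the bound deteriorates, and it reaches zero at $\Delta=e^{2j\eta}$. The next proposition shows that actual networks behave in the same way.

**Proposition 2.** *Consider the one-covariate model. Fix $\lambda$, $\beta$, $j\ge1$ and $\bar\Delta\ge1$.*

*(i) Over identified designs consisting of one connected, unweighted network with degree ratio at most $\bar\Delta$, the infimum of $\mathcal I_j/\mathcal I_\infty$ equals $E_j(\lambda,\bar\Delta)$.*

*(ii) If $\bar\Delta>e^{2j\eta}$, one of these designs has $\mathcal I_j=0<\mathcal I_{j+1}$. In that design $J[x,Wx,\dots,W^{j+2}x]$ has full column rank.*

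The network is a ring of classes. Runs of $j$ small classes of high-degree individuals alternate with runs of $j$ large classes of low-degree individuals. Everyone has half of their friends in each neighboring class. In (ii), the contributions of the two kinds of individuals cancel in every first-stage moment. Full rank of the instruments and identification of the model therefore do not imply the rank condition for 2SLS.

The eigenvalue count of Tchuente (2019) remains valid under row normalization, because $W$ is diagonalizable. If the degree ratio is unrestricted, its last power cannot be dropped.

**Proposition 3.** *Consider the one-covariate model. For every $\lambda$, $\beta$ and odd $\varrho\ge5$, there is an identified design in which $W$ has exactly $\varrho$ distinct eigenvalues and $W^2x,\dots,W^{\varrho-2}x$ are irrelevant. Adding $W^{\varrho-1}x$ gives efficiency one. The network is weighted and forms one group with four components.*

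### 3.2 Irrelevant Lags under Random Assignment

The covariate in Proposition 2 depends on network position. Suppose instead that groups are i.i.d., that each group's network is drawn from a finite list, and that the entries of $x$ are i.i.d. with variance one and independent of the network. I call this *random assignment*.

Define $\mathcal I_j$ and $\mathcal I_\infty$ as before, with sample moments replaced by expected within-group moments. For a network $H$ and functions $f_1,f_2$ on $[-1,1]$, these moments are

$$
B_H(f_1,f_2)=E\big[(f_1(W)x)'Jf_2(W)x\mid H\big]=\operatorname{tr}\big[f_1(W)'Jf_2(W)\big].
\tag{3}
$$

Their average over $H$ equals the sample moment of a nonrandom design. That design has one group for each network $H$ and each member $i$ of $H$, with covariate $\sqrt{\Pr(H)}\,e_i$. Proposition 1 therefore still applies, and irrelevance in an identified design requires $\Delta\ge e^{2j\eta}$.

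**Proposition 4.** *Consider the one-covariate model under random assignment. For every $\lambda$ there is a constant $C_\lambda$ with the following property. For every $j\ge1$, there is a distribution on finitely many connected, unweighted networks, each with degree ratio at most*

$$
C_\lambda\,j^{12}e^{2j\eta},
$$

*for which $\mathcal I_j=0<\mathcal I_{j+1}$.*

The same distribution works for every law of the covariate and every $\beta$ with $\kappa\ne0$. The proof finds, for each linear combination of lags, a network on which that combination is negatively correlated with $W^2S^{-1}x$. A separation argument then gives one mixture of networks on which all the required correlations vanish. I have not tried to optimize the exponent 12.

### 3.3 Consequences for Regularized 2SLS

Let $Q=J[x,Wx,\dots,W^{j+1}x]$ and $Z=[WY,x,Wx]$. Consider estimators

$$
(\hat\lambda,\hat\beta')'=(Z'Q\Omega Q'Z)^{-1}Z'Q\Omega Q'Y .
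\tag{4}
$$

The matrix $\Omega$ is nonrandom and positive semidefinite, and may depend on the sample size. The inverse is assumed to exist with probability tending to one. This class contains 2SLS and its Tikhonov, Landweber–Fridman and principal component versions with nonrandom tuning parameters.

**Proposition 5.** *Let the sample consist of $\bar r\to\infty$ copies of the design in Proposition 2(ii), with arbitrary group effects. No estimator of the form (4) is consistent for $\lambda$. If $JW^{j+2}x$ is added to the instruments, 2SLS satisfies*

$$
\sqrt{\bar r}\,(\hat\lambda-\lambda)\xrightarrow{d}\mathcal N(0,\sigma^2/\mathcal I_{j+1}),
$$

*where $\mathcal I_{j+1}$ is computed for one group.*

This gives a reason for using a long sequence of lags that goes beyond efficiency. No fixed truncation gives consistency on all identified undirected designs, even when groups have bounded size.

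## 4 Selection of the Number of Lags

By Propositions 1 and 2, $j$ excluded lags guarantee an efficiency of $\theta\in(0,1)$ on all identified designs with degree ratio at most $\Delta$ if and only if

$$
j\ \ge\ \frac{\frac12\log\Delta+\operatorname{artanh}\sqrt\theta}{\operatorname{arccosh}(1/|\lambda|)} .
\tag{5}
$$

The degree ratio is observed and the right side increases with $|\lambda|$. An upper bound on $|\lambda|$ is therefore enough to apply (5).

**Table 1.** Critical degree ratio for one excluded lag, and excluded lags needed to guarantee 90 percent efficiency

| $\lvert\lambda\rvert$ | Critical ratio $e^{2\eta}$ | Lags, $\Delta=1$ | Lags, $\Delta=10$ | Lags, $\Delta=100$ |
|---|---|---|---|---|
| 0.1 | 398.0 | 1 | 1 | 2 |
| 0.3 | 42.4 | 1 | 2 | 3 |
| 0.5 | 13.9 | 2 | 3 | 4 |
| 0.8 | 4.0 | 3 | 5 | 6 |
| 0.9 | 2.5 | 4 | 7 | 9 |

If only relevance is required, $j>\log\Delta/(2\eta)$ is sufficient and $j\ge\log\Delta/(2\eta)$ is necessary. Under random assignment, Propositions 1 and 4 show that the smallest sufficient number is

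$$
\frac{\log\Delta}{2\eta}+O(\log\log\Delta)
$$

as $\Delta\to\infty$ with $\lambda$ fixed.

An alternative to adding lags is to weight each observation by its entry of $D$. Let $\Pi_j^D$ be the projection on $\mathcal K_j$ that is orthogonal for the inner product $u_1'Du_2$. Weighted 2SLS with one excluded lag has effective instrument $z_D=D(\Pi_1^D-\Pi_0^D)z$. Its first-order variance is $\sigma^2\|z_D\|^2/(z'z_D)^2$.

**Proposition 6.** *In every identified design, $z_D\neq0$ and*

$$
\frac{(z'z_D)^2}{\|z_D\|^2}\ \ge\ \frac{1-\lambda^2}{\Delta}\,\mathcal I_\infty .
$$

Weighting may cost precision, but it rules out the cancellation behind Propositions 2 and 3.

## 5 A Numerical Example

Take $\lambda=1/2$ and one group of 56 people. The group consists of two stars with 24 leaves each, a path of three people and a triangle. Table 2 gives the covariate $x$ and an auxiliary vector $v$. The second star has the values of the first with the signs reversed.

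**Table 2.** A design in which friends of friends are irrelevant

| | $x$ | $Wx$ | $W^2x$ | $v$ |
|---|---|---|---|---|
| Hub of first star | $6$ | $-4$ | $6$ | $24$ |
| Each of its leaves | $-4$ | $6$ | $-4$ | $4$ |
| Path | $(48,0,-48)$ | $0$ | $0$ | $(-15,0,15)$ |
| Triangle | $(320,-160,-160)$ | $-x/2$ | $x/4$ | $(4,-2,-2)$ |

One checks that $16Sv=85W^2x+32Wx-5x$. By Lemma 1 below, $z$ is a nonzero multiple of $v$ plus an element of $\mathcal K_0$. The entries of $v$ sum to zero. The contributions of the stars, the path and the triangle to $(v'x,\ v'Wx,\ v'W^2x,\ v'W^3x)$ are

$$
(-480,960,-480,960)+(-1440,0,0,0)+(1920,-960,480,-240)=(0,0,0,720).
$$

Hence $W^2x$ is irrelevant. The matrix $W$ has four distinct eigenvalues, $1,0,-\frac12$ and $-1$, so adding $W^3x$ gives efficiency one.

## 6 Conclusion

On undirected networks, the worst-case value of additional spatial lags is determined by the size of the network effect and the inequality of degrees. With a symmetric interaction matrix of norm at most one, one excluded lag is within a factor $1-\lambda^2$ of the infinite instrument set. With row normalization, about $\log\Delta/(2\eta)$ lags are needed to guarantee relevance, with or without random assignment.

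These are worst-case statements. The examples depend on $\lambda$, and those for random assignment use large groups. I do not claim that exact cancellation is common in data. The results concern linear instruments and do not limit estimators that also use the covariance of the outcomes. The exact critical degree ratio under random assignment remains open.

## A Appendix: Summary of notation

- $\xi=\operatorname{sign}(\lambda)e^\eta$, so that $\xi+\xi^{-1}=2/\lambda$.
- $\tau=\xi^{-2j}=e^{-2j\eta}$.
- $T_l$ is the Chebyshev polynomial of degree $l$. It satisfies $T_l((t+t^{-1})/2)=(t^l+t^{-l})/2$. On $[-1,1]$ it is bounded by one and has Lipschitz constant $l^2$.
- On $[-1,1]$, $(1-\lambda t)^{-1}=(1-\lambda^2)^{-1/2}\big(1+2\sum_{l\ge1}\xi^{-l}T_l(t)\big)$.
- $h(t)=t/(1-\lambda t)$ and $g(t)=t^2/(1-\lambda t)$.
- $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|u\|_D^2=u'Du$.
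- $e_i$ is the $i$th unit vector.

## B Appendix: Lemmas

**Lemma 1.** *In the one-covariate model, suppose that $Sv=q(W)x$, where $q$ is a polynomial of degree at most two and $q(1/\lambda)\ne0$. Then $z-cv\in\mathcal K_0$ for some $c\neq0$.*

**Proof of Lemma 1.** Take $c=\kappa/(\lambda^2q(1/\lambda))$. The polynomial $t(\beta_1+\beta_2t)-cq(t)$ vanishes at $1/\lambda$. It is therefore $1-\lambda t$ times a polynomial of degree at most one. Evaluate this identity at $W$, apply it to $S^{-1}x$, and use $WS^{-1}\iota=\iota/(1-\lambda)$. ∎

Lemmas 2 to 4 concern a ring of $2jL\ge4$ classes, indexed modulo $2jL$. Write a class as $i=2jl+k$, with $l$ taken modulo $L$ and $0\le k<2j$. The class is *core* if $k<j$ and *peripheral* otherwise. Put $\omega_\Delta(i)=1$ on core classes and $\omega_\Delta(i)=\Delta$ on peripheral classes. Products such as $\omega_\Delta v$ are entrywise. Let $(Fv)(i)=v(i-1)$ and $P=(F+F^{-1})/2$.

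**Lemma 2.** *For every rational $\Delta\ge1$ there is a connected, unweighted network with degree ratio $\Delta$ and class sizes proportional to $\omega_\Delta$, in which $W$ acts as $P$ on vectors that are constant on classes.*

**Proof of Lemma 2.** Write $\Delta=k_1/k_2$ with positive integers $k_1,k_2$. Put $d(i)=k_1$ on core classes and $d(i)=k_2$ on peripheral classes. Give class $i$ exactly $(k_1k_2)^2/d(i)$ members. Cover classes $i$ and $i+1$ by disjoint complete bipartite graphs, each with $d(i+1)$ members of class $i$ and $d(i)$ members of class $i+1$. Every member of class $i$ then has $d(i)$ friends in each neighboring class. This gives all the properties except connectedness.

Every component contains a link between classes 0 and 1. If there are two components, choose such a link in each and exchange their endpoints in class 1. All degrees are even, so neither link was a bridge, and the components merge. Nobody's number of friends in any class changes. Repeat until the network is connected. ∎

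Given real numbers $a_l$, define

$$
v(2jl+k)=a_l\xi^{-k},\qquad \nabla=I-\xi^{-1}F,\qquad u=\nabla v,\qquad \tilde u=\nabla(\omega_\Delta v).
\tag{6}
$$

Let $\mathcal L$ be the space of vectors supported on multiples of $j$.

**Lemma 3.**

*(i) $\nabla'\nabla=(1+\xi^{-2})(I-\lambda P)$.*

*(ii) The vectors $u$ and $\tilde u$ belong to $\mathcal L$. Their only possibly nonzero entries are*

$$
u(2jl)=a_l-\tau a_{l-1},\qquad \tilde u(2jl)=a_l-\Delta\tau a_{l-1},\qquad \tilde u(2jl+j)=(\Delta-1)\xi^{-j}a_l .
$$

*(iii) If $u_1,u_2\in\mathcal L$ and $p$ is a polynomial of degree less than $j$, then $u_1'p(P)u_2=p(P)_{00}\,u_1'u_2$.*

**Proof of Lemma 3.** Part (i) follows from $F'=F^{-1}$ and $\xi+\xi^{-1}=2/\lambda$. Part (ii) follows by substitution in (6). For (iii), $p(P)$ has a constant diagonal, and its entries vanish between classes at distance $j$ or more. ∎

**Lemma 4.** *Suppose that $\Delta\tau>1$. There are an integer $L$, a nonzero vector $v$ of the form (6), a vector $x$ on the ring and a quadratic $q$ with both roots in $(-1,1)$ such that*

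$$
(I-\lambda P)v=q(P)x,\qquad \sum_i\omega_\Delta(i)v(i)=0,
$$

*and $(\omega_\Delta v)'P^kx$ is zero for $0\le k\le j+1$ and nonzero for $k=j+2$.*

**Proof of Lemma 4.** Let $T=T_j(P)=(F^j+F^{-j})/2$. This matrix maps $\mathcal L$ into itself.

*Step 1: one frequency.* Take $a_l=\cos(\varphi l)$, where $\varphi\in(0,\pi)$ is a multiple of $2\pi/L$, and put $s=\cos(\varphi/2)$. Then $T^2v=s^2v$ and $T^2u=s^2u$. Lemma 3(ii) gives

$$
\tilde u'u=\tfrac L2\,\mu(\varphi),\qquad \tilde u'Tu=\tfrac L2\,\bar c\,s^2,
\tag{7}
$$

where

$$
\mu(\varphi)=1+\Delta\tau^2-(1+\Delta)\tau\cos\varphi,\qquad \bar c=(\Delta-1)(1-\tau)\xi^{-j}\ne0 .
$$

If $u$ and $\tilde u$ come from different frequencies in $(0,\pi)$, both products are zero, by orthogonality of sinusoids in $l$.

*Step 2: two frequencies.* The function $\mu$ is increasing on $[0,\pi]$, with $\mu(0)=(1-\tau)(1-\Delta\tau)<0$ and $\mu(\pi/2)>0$. Let $\varphi_*\in(0,\pi/2)$ be its root. Choose rational multiples $\varphi_1<\varphi_*<\varphi_2$ of $2\pi$ in $(0,\pi/2)$. Write $\mu_i=\mu(\varphi_i)$ and $s_i=\cos(\varphi_i/2)$. Take the frequencies close enough to $\varphi_*$ that $|\mu_i|<|\bar c|s_i$.

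Choose $L$ so that both frequencies are multiples of $2\pi/L$, and set

$$
a_l=\sqrt{w_1}\cos(\varphi_1l)+\sqrt{w_2}\cos(\varphi_2l),\qquad w_1=\mu_2>0,\quad w_2=-\mu_1>0 .
$$

Then $\sum_la_l=0$, so $\sum_i\omega_\Delta(i)v(i)=0$. By (7), $\tilde u'u=0$ and $\tilde u'Tu\ne0$. By Lemma 3(iii),

$$
\tilde u'p(P)u=0\quad\text{whenever }\deg p<j .
\tag{8}
$$

*Step 3: the roots of $q$.* The space $V=\ker(T^2-s_1^2I)\oplus\ker(T^2-s_2^2I)$ contains $v$ and is invariant under $F$ and $F^{-1}$. All inverses below are taken on $V$. On the $i$th summand, $(\zeta I-T)^{-1}=(\zeta I+T)/(\zeta^2-s_i^2)$. Hence, for $\zeta\notin\{\pm s_1,\pm s_2\}$, the vector $(\zeta I-T)^{-1}u$ belongs to $\mathcal L$, and

$$
\tilde u'(\zeta I-T)^{-1}u=\frac L2\sum_{i=1}^2w_i\,\frac{\mu_i\zeta+\bar cs_i^2}{\zeta^2-s_i^2}.
$$

At $\zeta=\pm s_i$, the $i$th numerator has the sign of $\bar c$. The sum therefore tends to infinities of opposite signs at the two ends of $(s_2,s_1)$. The same holds on $(-s_1,-s_2)$. Let $\zeta_1$ and $\zeta_2$ be roots in these two intervals.

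Choose $t_i\in(-1,1)$ with $T_j(t_i)=\zeta_i$. Then $t_1\neq t_2$. The polynomial $\chi_i(t)=(\zeta_i-T_j(t))/(t_i-t)$ has degree $j-1$, and $t_iI-P$ has inverse $\chi_i(P)(\zeta_iI-T)^{-1}$ on $V$. Lemma 3(iii) gives

$$
\tilde u'(t_iI-P)^{-1}u=0,\qquad i=1,2 .
\tag{9}
$$

*Step 4: the covariate.* Put $q(t)=(t-t_1)(t-t_2)$ and $x=q(P)^{-1}(I-\lambda P)v$. By Lemma 3(i),

$$
(1+\xi^{-2})(\omega_\Delta v)'P^kx=\tilde u'P^kq(P)^{-1}u .
$$

For $k\le j+1$, the function $t^k/q(t)$ is a polynomial of degree less than $j$ plus a combination of $1/(t_1-t)$ and $1/(t_2-t)$. The right side is then zero by (8) and (9). For $k=j+2$, the polynomial part is $2^{1-j}T_j$ plus terms of lower degree. The right side is then $2^{1-j}\tilde u'Tu\neq0$. ∎

Lemmas 5 and 6 concern random assignment. A *block model* is a finite set of classes with sizes $\nu_a>0$ and symmetric weights $w_{ab}\ge0$. The weights have a zero diagonal and define a connected graph on the classes. Put $w_a=\sum_bw_{ab}$. From here to the end of this appendix, $P_{ab}=w_{ab}/w_a$. For a function $\phi$, write $\phi_{ab}=\phi(P)_{ab}$ and $\bar\phi_b=\sum_a\nu_a\phi_{ab}/\sum_a\nu_a$. Define

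$$
\bar B(f,g)=\sum_b\frac1{\nu_b}\sum_a\nu_a(f_{ab}-\bar f_b)(g_{ab}-\bar g_b).
\tag{10}
$$

The degree ratio of the block model is $\max_a(w_a/\nu_a)/\min_a(w_a/\nu_a)$.

**Lemma 5.** *Let $f$ be a polynomial with $f(0)=0$. If a block model has $\bar B(f,g)<0$, then some connected, unweighted network $H$, with at most twice its degree ratio, has $B_H(f,g)<0$.*

**Proof of Lemma 5.** For a large integer $N$, give class $a$ exactly $n_a=\lfloor N\nu_a\rfloor$ members. Link members of classes $a$ and $b$ independently with probability $c_0N^2w_{ab}/(n_an_b)$, where $c_0>0$ is a small constant. A member of class $a$ has expected degree $c_0N^2w_a/n_a$.

By Hoeffding's inequality, all degrees are $1+o_p(1)$ times their expectations, uniformly. The degree ratio therefore converges in probability to that of the block model. With probability tending to one, any two members of a class have a common friend and adjacent classes are linked, so the network is connected.

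Let $\bar W$ be the row normalization of $E(A)$. Its entries are $P_{ab}/n_b$. Since $E\operatorname{tr}[(A-EA)^4]=O(N^3)$, we have $\|A-EA\|=o_p(N)$, and so $\|W-\bar W\|=o_p(1)$. Moreover, $\|W\|_F^2=\sum_i1/d_i=O_p(1)$ and $\|\bar W\|_F=O(1)$. Any network with degree ratio $\Delta$ has $\|S^{-1}\|\le\sqrt\Delta/(1-|\lambda|)$. Hence $\|S^{-1}-(I-\lambda\bar W)^{-1}\|=o_p(1)$.

Now $B_H(f,g)$ is a fixed linear combination of terms $\operatorname{tr}[(W^i)'JW^2S^{-1}]$ with $i\ge1$. Each term has at least three factors $W$ or $W'$. Replace the factors by their counterparts for $\bar W$, one at a time. In each difference, bound two of the remaining network factors in Frobenius norm and all other factors in spectral norm. This gives

$$
B_H(f,g)=\operatorname{tr}[f(\bar W)'Jg(\bar W)]+o_p(1).
$$

Since $f(0)=g(0)=0$, the entries of $f(\bar W)$ and $g(\bar W)$ are $f_{ab}/n_b$ and $g_{ab}/n_b$. The trace is therefore (10) with $n_a$ in place of $\nu_a$, and it converges to $\bar B(f,g)$. For large $N$, some realization has all the required properties. ∎

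**Lemma 6.** *Let $m\ge3$, and let $f$ be a nonzero polynomial of degree at most $m$ with $f(0)=0$. There is a block model with $\bar B(f,g)<0$ and degree ratio at most $Cm^{12}e^{2m\eta}$, where $C$ depends only on $\lambda$.*

**Proof of Lemma 6.** Below, $c$ and $C$ are positive constants that depend only on $\lambda$ and may change from line to line. Write $f(t)=tp(t)$, and recall that $g(t)=th(t)$. The model will be a path with a small class at one end and two large classes attached further along.

*Step 1: a path.* Let $K=m+1$, and let $P_0$ be the transition matrix of the path $0,1,\dots,K$ with unit weights. Define

$$
\psi_i(\phi)=\phi(P_0)_{i0},\qquad \partial_i(\phi)=\psi_i(\phi)-\psi_{i+1}(\phi).
$$

Direct substitution shows that $(I-\lambda P_0)^{-1}e_0$ has entries

$$
\Gamma_i=\frac{\xi^{-i}+\xi^{i-2K}}{\sqrt{1-\lambda^2}\,(1-\xi^{-2K})}.
$$

Thus $\psi_0(h)=\Gamma_1$, and $\psi_i(h)=\Gamma_i/\lambda$ for $i\ge1$. It follows that $\partial_0(h)=(1-1/\lambda)\Gamma_1$ and

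$$
\partial_i(h)=\frac{(1-\xi^{-1})\,\xi^{-i}\,(1-\xi^{2i+1-2K})}{\lambda\sqrt{1-\lambda^2}\,(1-\xi^{-2K})},\qquad 1\le i\le m .
$$

Consequently,

$$
ce^{-i\eta}\le|\partial_i(h)|\le Ce^{-i\eta},\qquad 0\le i\le m .
\tag{11}
$$

The Chebyshev recurrence gives $e_0'T_l(P_0)=e_l'$ for $l\le K$. By reversibility, $\psi_i(p)$ is the $i$th Chebyshev coefficient of $p$ when $i\in\{0,K\}$, and half of that coefficient otherwise. In particular, $\psi_m(p)=\psi_{m+1}(p)=0$.

Put $y_i=\partial_i(p)/\partial_i(h)$ for $0\le i\le m$. These numbers are not all zero, and $y_m=0$. Multiply $f$ by a positive constant so that $\max_i|y_i|=1$. Summing the upper bound in (11) gives $|\psi_i(p)|\le Ce^{-i\eta}$. Together with the expansion in Appendix A and the identity $2tT_l=T_{l+1}+T_{|l-1|}$, this shows that

$$
\text{the } l\text{th Chebyshev coefficients of } p,\ h,\ f,\ g \text{ are at most } Ce^{-l\eta} \text{ in absolute value.}
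\tag{12}
$$

*Step 2: a contrast on which $p$ and $h$ have opposite signs.* There is a $k\le m-1$ with $|y_k-y_{k+1}|\ge1/m$. The equations $b_1+b_2=1$ and $b_1y_k+b_2y_{k+1}=-1$ then have a solution with $|b_1|,|b_2|\le2m$. Define $\alpha_k,\alpha_{k+1},\alpha_{k+2}$ by

$$
\sum_i\alpha_i\psi_i=\frac{b_1}{\partial_k(h)}\,\partial_k+\frac{b_2}{\partial_{k+1}(h)}\,\partial_{k+1}.
$$

This functional equals $1$ at $h$ and $-1$ at $p$. Also $\sum_i\alpha_i=0$, and $\sum_i|\alpha_i|\le Cme^{k\eta}$ by (11).

Normalize the positive and negative parts of $\alpha$ to probability vectors $\alpha^+$ and $\alpha^-$. With $s=2/\sum_i|\alpha_i|$,

$$
\sum_i(\alpha_i^+-\alpha_i^-)\psi_i(h)=s,\qquad \sum_i(\alpha_i^+-\alpha_i^-)\psi_i(p)=-s,\qquad s\ge\frac{ce^{-k\eta}}m .
\tag{13}
$$

*Step 3: two attached classes.* Add classes $+$ and $-$, with weights $w_{\pm,i}=\delta\alpha_i^\pm$ for some $0<\delta\le1$. Let $P$ be the new transition matrix and $U_{ab}=w_{ab}/\sqrt{w_aw_b}$. The matrix $U$ is symmetric with spectrum in $[-1,1]$, and

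$$
\phi(P)_{ab}=\sqrt{w_b/w_a}\;\phi(U)_{ab}.
\tag{14}
$$

Let $U_0$ be the corresponding matrix for the path, padded with zeros. A bounded number of entries change, and $\|U-U_0\|_F\le C\sqrt\delta$.

If $u_1$ and $u_0$ are eigenvectors of $U$ and $U_0$, with eigenvalues $t_1$ and $t_0$, then $u_1'(\phi(U)-\phi(U_0))u_0=(\phi(t_1)-\phi(t_0))u_1'u_0$. Summing squares over orthonormal eigenbases gives

$$
\|T_l(U)-T_l(U_0)\|_F\le l^2\|U-U_0\|_F .
$$

Each $i\in\{k,k+1,k+2\}$ is at distance at least $k$ from class 0 in both graphs. Thus the $(i,0)$ entries of $T_l(U)$ and $T_l(U_0)$ vanish for $l<k$. The factor $\sqrt{w_0/w_i}$ changes by at most $C\delta$. By (12) and (14), for these $i$ and for $\phi\in\{p,h\}$,

$$
|\phi(P)_{i0}-\psi_i(\phi)|\le C\sqrt\delta\sum_{l\ge k}(1+l^2)e^{-l\eta}\le C\sqrt\delta\,m^2e^{-k\eta}.
$$

We have $g_{\pm,b}=\sum_i\alpha_i^\pm h_{ib}$ and $f_{\pm,b}=\sum_i\alpha_i^\pm p_{ib}$. Take $\delta=cm^{-6}$ with $c$ small enough. Then (13) gives

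$$
g_{+,0}-g_{-,0}\ge s/2,\qquad f_{+,0}-f_{-,0}\le-s/2 .
\tag{15}
$$

*Step 4: bounds on all entries.* Assign levels $\ell(i)=\min(i,k+1)$ to the path classes, and put $\ell(\pm)=k+1$. Adjacent classes differ in level by at most one. Hence $T_l(U)_{ab}=0$ for $l<|\ell(a)-\ell(b)|$. For $a$ on the path, $w_b/w_a\le4$. For such $a$, (12) and (14) give

$$
|\phi_{ab}|\le Ce^{-\eta(\ell(a)-\ell(b))}
\tag{16}
$$

for every $b$ and every $\phi\in\{p,h,f,g\}$. Rows $\pm$ of $f(P)$ and $g(P)$ are averages of rows of $p(P)$ and $h(P)$ at levels at least $k$. So (16) also holds for $a=\pm$ and $\phi\in\{f,g\}$.

*Step 5: class sizes.* For $R\ge1$, set

$$
\nu_0=1/R,\qquad \nu_i=e^{2\eta\ell(i)}\quad(1\le i\le K),\qquad \nu_\pm=Re^{2\eta(k+1)} .
$$

Fix a column $b$ in (10). Replace $f_{+,b}$ and $f_{-,b}$ by their average $f_b^*$, and do the same for $g$. The weighted means do not change. The original inner sum is the new inner sum plus

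$$
\tfrac12\nu_+(f_{+,b}-f_{-,b})(g_{+,b}-g_{-,b}).
\tag{17}
$$

A weighted mean minimizes the weighted sum of squares. By the Cauchy–Schwarz inequality and (16), the new inner sum is therefore at most

$$
\Big[\sum_{i=0}^K\nu_i(f_{ib}-f_b^*)^2\Big]^{1/2}\Big[\sum_{i=0}^K\nu_i(g_{ib}-g_b^*)^2\Big]^{1/2}\le Cm\,e^{2\eta\ell(b)} .
$$

Here I used $\nu_i\le e^{2\eta\ell(i)}$ and $\ell(i)\le\ell(\pm)$.

By (16), the term (17) is at most $CRe^{2\eta\ell(b)}$. For $b=0$, it is at most $-cR/m^2$, by (13) and (15). The other $m+3$ columns have $\nu_b\ge e^{2\eta\ell(b)}$. Dividing by $\nu_b$ and summing,

$$
\bar B(f,g)\le-\frac{cR^2}{m^2}+Cm(R+m).
$$

This is negative when $R$ is a large enough constant times $m^3$.

Finally, every $w_a/\nu_a$ lies between $\delta/(Re^{2m\eta})$ and $4R$. The degree ratio is at most $4R^2e^{2m\eta}/\delta\le Cm^{12}e^{2m\eta}$. ∎

## C Appendix: Proofs of propositions

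**Proof of Proposition 1.** Take any $v\in z+\mathcal K_0$. It is nonzero because the design is identified. Since $Sz=W(X\beta+\iota\gamma)$ and $S\mathcal K_0\subset\mathcal K_1$, we have $Sv\in\mathcal K_1$.

Put $p(t)=T_j(t)/T_j(1/\lambda)$ and $s=v-p(W)v$. The polynomial $1-p(t)$ is $1-\lambda t$ times a polynomial of degree $j-1$. Therefore $s\in\mathcal K_j$.

The matrix $W$ is self-adjoint for the $D$ inner product, and $|T_j(1/\lambda)|=\cosh(j\eta)$. Hence $\|v-s\|_D\le\|v\|_D/\cosh(j\eta)$. In particular $s\ne0$, and expanding the square gives

$$
2v'Ds\ \ge\ \|s\|_D^2+\tanh^2(j\eta)\|v\|_D^2\ \ge\ 2\tanh(j\eta)\|v\|_D\|s\|_D .
\tag{18}
$$

The remaining step is Wielandt's argument. Let $\hat v$ and $\hat s$ be $v$ and $s$ rescaled to have $D$-norm one. By (18) and $I\le D\le\Delta I$,

$$
\frac{\|\hat v-\hat s\|^2}{\|\hat v+\hat s\|^2}\le\Delta\,\frac{\|\hat v-\hat s\|_D^2}{\|\hat v+\hat s\|_D^2}\le\Delta\,\frac{1-\tanh(j\eta)}{1+\tanh(j\eta)}=\Delta\tau .
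$$

If $\Delta\tau\ge1$, there is nothing to prove. Otherwise $\hat v'\hat s>0$, and

$$
\frac{v's}{\|v\|\,\|s\|}\ge\frac{2\hat v'\hat s}{\|\hat v\|^2+\|\hat s\|^2}\ge\frac{1-\Delta\tau}{1+\Delta\tau}=\tanh\big(j\eta-\tfrac12\log\Delta\big).
$$

Now take $v=(I-\Pi_0)z$. Then $\mathcal I_\infty=\|v\|^2$ and $\mathcal I_j=\|\Pi_jv\|^2\ge(v's)^2/\|s\|^2$. ∎

**Proof of Proposition 2.** I begin with (ii). Choose a rational $\Delta\in(1/\tau,\bar\Delta]$. Take $L,v,x$ from Lemma 4 and the network from Lemma 2. Extend $v$ and $x$ to individuals by making them constant on classes. For such vectors, the Euclidean inner product is a fixed multiple of the inner product with weights $\omega_\Delta$.

By Lemma 4, $v$ is orthogonal to $\mathcal K_j$ but not to $W^{j+2}x$. By Lemma 1, $(I-\Pi_0)z=cv$ with $c\ne0$. Hence $\mathcal I_j=0<\mathcal I_{j+1}$.

If the rank statement failed, some $W^kx$ with $k\le j+2$ would be a combination of $\iota$ and lower powers of $W$ applied to $x$. Multiplying by $W^{j+2-k}$ would give $W^{j+2}x\in\mathcal K_j$, a contradiction.

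For (i), Proposition 1 gives the lower bound, and (ii) settles the case $\bar\Delta\tau>1$. Suppose that $\bar\Delta\tau\le1$. Choose $\Delta_*>1/\tau$ and a rational $\Delta\in[1,\bar\Delta]$. Take $L,v,x$ from Lemma 4 with ratio $\Delta_*$, but place them on the network of Lemma 2 with ratio $\Delta$.

Lemma 1 still gives $z-cv\in\mathcal K_0$. The vector $y=\omega_{\Delta_*}v/\omega_\Delta$ is orthogonal to $\mathcal K_j$ on this network. Therefore

$$
\mathcal I_\infty-\mathcal I_j=\|(I-\Pi_j)z\|^2\ge c^2\frac{(y'v)^2}{\|y\|^2}>0,\qquad \mathcal I_\infty\le c^2\|v\|^2 .
$$

In particular, the design is identified. By (6), the sum of $v(i)^2$ over peripheral classes is $\tau$ times the sum over core classes. It follows that

$$
1-\frac{\mathcal I_j}{\mathcal I_\infty}\ \ge\ \frac{(1+\Delta_*\tau)^2}{(1+\Delta\tau)(1+\Delta_*^2\tau/\Delta)} .
$$

Let $\Delta_*\to1/\tau$ and $\Delta\to\bar\Delta$. The right side tends to $4\bar\Delta\tau/(1+\bar\Delta\tau)^2=1-E_j(\lambda,\bar\Delta)$. ∎

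**Proof of Proposition 3.** Use the ring with $j=\varrho-1$, $L=1$ and $a_0=1$. For an integer $\Delta\ge1$, give class $i$ exactly $\omega_\Delta(i)$ members. Link every member of class $i$ to every member of class $i+1$, with weight $1/(\omega_\Delta(i)\omega_\Delta(i+1))$.

Then $W$ acts as $P$ on vectors that are constant on classes, and as zero on vectors whose class sums vanish. Because $j$ is even, its distinct eigenvalues are exactly the $\varrho$ numbers $\cos(k\pi/j)$, $0\le k\le j$. By Lemma 3, on this network

$$
v'W^kSv=\frac{(P^k)_{00}\,(1-\tau)(1-\Delta\tau)}{1+\xi^{-2}},\qquad 0\le k\le\varrho-2 .
\tag{19}
$$

Form one group from two rings with ratio 1 and two rings with an integer ratio $\Delta>1/\tau$. Let $\bar v$ equal $\pm\sqrt{\Delta\tau-1}\,v$ on the first pair and $\pm\sqrt{1-\tau}\,v$ on the second, with opposite signs within each pair. Put $x=S\bar v$.

The entries of $\bar v$ sum to zero, and (19) gives $\bar v'W^kx=0$ for $k\le\varrho-2$. Lemma 1 with $q=1$ gives $\mathcal I_{\varrho-3}=0<\mathcal I_\infty$. Every function of $W$ is a polynomial in $W$ of degree at most $\varrho-1$. Hence $z\in\mathcal K_{\varrho-2}$ and $\mathcal I_{\varrho-2}=\mathcal I_\infty$. ∎

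**Proof of Proposition 4.** Put $m=j+2$. Consider all connected, unweighted networks with degree ratio at most $2Cm^{12}e^{2m\eta}$, where $C$ is the constant in Lemma 6. This bound is at most $C_\lambda j^{12}e^{2j\eta}$.

*Step 1: the moments of $Wx,\dots,W^mx$.* Associate with each such network the vector $(B_H(t^i,g))_{i=1}^m$. By Lemmas 5 and 6, every nonzero linear functional on $\mathbb R^m$ is negative at one of these vectors. Their convex cone therefore lies in no closed half-space, and so it equals $\mathbb R^m$.

Choose finitely many networks $H_1,\dots,H_N$ whose vectors generate all of $\pm e_1,\dots,\pm e_m$ with nonnegative coefficients. For a real number $\theta$, let $\Psi(\theta)$ be the $m\times N$ matrix with entries $B_{H_k}(t^i,g-\theta)$. The matrix $\Psi(0)$ has rank $m$.

There is a strictly positive vector $\pi$ with $\Psi(0)\pi=e_m$. To find it, write $e_m$ minus the sum of the columns as a nonnegative combination of the columns, and add one to each coefficient. For small $\theta$, the vector

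$$
\pi(\theta)=\pi+\Psi(\theta)'[\Psi(\theta)\Psi(\theta)']^{-1}(e_m-\Psi(\theta)\pi)
$$

is continuous and strictly positive, and

$$
\Psi(\theta)\pi(\theta)=e_m .
\tag{20}
$$

*Step 2: the moment of $x$.* Let $b(\theta)=\sum_k\pi_k(\theta)B_{H_k}(1,g-\theta)$. If $b(0)=0$, put $\theta=M=0$. Otherwise choose a small nonzero $\theta$ with the sign of $b(0)$, and put $M=b(\theta)/\theta>0$.

Let $H_1$ have $n_1$ members. Replace each member by $s$ copies, and link two copies when their originals are linked. The resulting network $H_1^{(s)}$ is connected and unweighted, and has the same degree ratio. Decompose vectors into those constant on sets of copies and their orthogonal complement, on which $W$ is zero. This gives

$$
B_{H_1^{(s)}}(f_1,f_2)=B_{H_1}(f_1,f_2)+(s-1)n_1f_1(0)f_2(0).
$$

For large $s$, move weight $M/((s-1)n_1)<\pi_1(\theta)$ from $H_1$ to $H_1^{(s)}$. The moments in (20) do not change, because $t^i$ vanishes at zero for $i\ge1$. The moment of the constant function becomes $b(\theta)-M\theta=0$.

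*Step 3: the first stage.* Normalize the weights to probabilities. In the population, $J(g(W)-\theta I)x$ is orthogonal to $Jx,JWx,\dots,JW^{j+1}x$, but not to $JW^{j+2}x$. Moreover,

$$
Jz=\kappa J(g(W)-\theta I)x+\kappa\theta Jx+\beta_1JWx .
$$

Since $\kappa\neq0$, it follows that $\mathcal I_j=0<\mathcal I_{j+1}$. ∎

**Proof of Proposition 5.** All groups have the same instruments and regressors. The estimator is therefore the one-group estimator applied to the average $\bar Y$ of the outcome vectors. In this proof all matrices refer to one group.

Put $G=WS^{-1}$, $\Phi=Q\Omega Q'$ and $\Lambda=\Phi-\Phi X(X'\Phi X)^{-1}X'\Phi$. Partialling out $X$ gives

$$
\hat\lambda-\lambda=\frac{(z+G\bar\varepsilon)'\Lambda\bar\varepsilon}{(z+G\bar\varepsilon)'\Lambda(z+G\bar\varepsilon)} .
\tag{21}
$$

The matrix $\Lambda$ is positive semidefinite, and its range lies in $\mathcal K_j\cap\mathcal K_0^\perp$. It is nonzero whenever the estimator exists. Since $\mathcal I_j=0$, we have $\Lambda z=0$ for all values of the group effects.

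Along a subsequence, $\Lambda/\operatorname{tr}\Lambda$ converges to a nonzero positive semidefinite matrix $\Lambda_0$ with range in the same space. Also $\sqrt{\bar r}\,\bar\varepsilon$ converges in distribution to $\zeta\sim\mathcal N(0,\sigma^2I)$.

I claim that $G'\Lambda_0+\Lambda_0G\ne0$. Otherwise the range of $\Lambda_0$ is invariant under $G'$. It is then invariant under $W'$, because $W=G(I+\lambda G)^{-1}$ is a polynomial in $G$. A $W'$-invariant space orthogonal to $\mathcal K_0$ is orthogonal to $\mathcal K_j$. Since this range lies in $\mathcal K_j$, it must be zero, a contradiction.

The claim also gives $\Lambda_0G\ne0$. Thus $\zeta'G'\Lambda_0\zeta$ and $\zeta'G'\Lambda_0G\zeta$ are nonzero quadratic forms, and both are nonzero almost surely. Along the subsequence, (21) converges in distribution to their ratio. Hence $\hat\lambda$ is not consistent.

For 2SLS with the additional lag, (21) holds with $\Lambda=\Pi_{j+1}-\Pi_0$. The denominator converges in probability to $\mathcal I_{j+1}>0$. The numerator, multiplied by $\sqrt{\bar r}$, converges in distribution to $\mathcal N(0,\sigma^2\mathcal I_{j+1})$. ∎

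**Proof of Proposition 6.** Let $v=(I-\Pi_0^D)z$ and $u=\Pi_1^Dv$, so that $z_D=Du$. Apply (18) with $j=1$. Since $\tanh^2\eta=1-\lambda^2$,

$$
\|u\|_D^2\ge(1-\lambda^2)\|v\|_D^2\ge(1-\lambda^2)\|v\|^2\ge(1-\lambda^2)\mathcal I_\infty>0 .
$$

The result follows from $z'z_D=\|u\|_D^2$ and $\|z_D\|^2\le\Delta\|u\|_D^2$. ∎

## References

Bramoullé, Y., H. Djebbari, and B. Fortin (2009): "Identification of Peer Effects through Social Networks," *Journal of Econometrics*, 150, 41–55.

Canen, N., and S. Chadha (2026): "Empirical Challenges with Peers-of-Peers Instruments in the Linear-In-Means Model," arXiv:2602.24215.

Carne, T. K. (1985): "A Transmutation Formula for Markov Chains," *Bulletin des Sciences Mathématiques*, 109, 399–405.

Demko, S., W. F. Moss, and P. W. Smith (1984): "Decay Rates for Inverses of Band Matrices," *Mathematics of Computation*, 43, 491–499.

Domínguez, M. A., and I. N. Lobato (2004): "Consistent Estimation of Models Defined by Conditional Moment Restrictions," *Econometrica*, 72, 1601–1615.

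Greenbaum, A., V. Pták, and Z. Strakoš (1996): "Any Nonincreasing Convergence Curve Is Possible for GMRES," *SIAM Journal on Matrix Analysis and Applications*, 17, 465–469.

Hayes, A., and K. Levin (2024): "Minimax Rates for the Linear-in-Means Model Reveal an Identifiability-Estimability Gap," arXiv:2410.10772.

Horn, R. A., and C. R. Johnson (2013): *Matrix Analysis*, 2nd ed., Cambridge University Press.

Kelejian, H. H., and I. R. Prucha (1998): "A Generalized Spatial Two-Stage Least Squares Procedure for Estimating a Spatial Autoregressive Model with Autoregressive Disturbances," *Journal of Real Estate Finance and Economics*, 17, 99–121.

Kelejian, H. H., I. R. Prucha, and Y. Yuzefovich (2004): "Instrumental Variable Estimation of a Spatial Autoregressive Model with Autoregressive Disturbances: Large and Small Sample Results," *Advances in Econometrics*, 18, 163–198.

Lee, L.-F. (2003): "Best Spatial Two-Stage Least Squares Estimators for a Spatial Autoregressive Model with Autoregressive Disturbances," *Econometric Reviews*, 22, 307–335.

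Liu, X., and L.-F. Lee (2010): "GMM Estimation of Social Interaction Models with Centrality," *Journal of Econometrics*, 159, 99–115.

Liu, X., and L.-F. Lee (2013): "Two-Stage Least Squares Estimation of Spatial Autoregressive Models with Endogenous Regressors and Many Instruments," *Econometric Reviews*, 32, 734–753.

Manski, C. F. (1993): "Identification of Endogenous Social Effects: The Reflection Problem," *Review of Economic Studies*, 60, 531–542.

Martellosio, F. (2022): "Non-Identifiability in Network Autoregressions," arXiv:2011.11084.

Matalon, P., and N. Spillane (2025): "Any Nonincreasing Convergence Curves Are Simultaneously Possible for GMRES and Weighted GMRES, as Well as for Left and Right Preconditioned GMRES," arXiv:2506.17193.

Saad, Y., and M. H. Schultz (1986): "GMRES: A Generalized Minimal Residual Algorithm for Solving Nonsymmetric Linear Systems," *SIAM Journal on Scientific and Statistical Computing*, 7, 856–869.

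Tchuente, G. (2019): "Weak Identification and Estimation of Social Interaction Models," arXiv:1902.06143.

Wang, W. W., and A. Jadbabaie (2025): "Weak Identification in Peer Effects Estimation," arXiv:2508.04897.
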